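\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\al}{\alpha}
\newcommand{\XA}{{\bf X_A}}
\newcommand{\M}{{\bf M}}
\newcommand{\bs}{\bar\sigma}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{remk}[prop]{Remark}
\newtheorem{theo}[prop]{Theorem}

\begin{document}

\title{A Short Proof of Concentration of the Spectral Measure for
Random Matrices with Infinitely Divisible Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorem of
Houdr\'e and Xu on the spectral measure of a Hermitian matrix whose
entries form an infinitely divisible vector with an exponential
moment. The proof uses an independent copy of the matrix and a
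two-point inequality for the hyperbolic cosine. It gives a stronger
bound, uniform over all $1$-Lipschitz test functions. The same tools
give their estimates of order $\delta^{-\al}$ for $\al$-stable
entries. When $\al\le1$, the estimate around the mean requires a lower
bound on the deviation $\delta$, and we show that it fails without one.
\end{abstract}

\section{Introduction and Statements of Results:}

The empirical spectral measure of a Hermitian matrix is a Lipschitz
function of its entries, so concentration of the entries passes to each
linear statistic of the eigenvalues. Controlling all Lipschitz test
functions at once usually takes a further approximation argument.
Guionnet and Zeitouni \cite{GZ} cut off the test functions and expand
them in piecewise linear ones. Bobkov and G\"otze \cite{BG} partition
the line, while Meckes and Meckes \cite{MM} combine a cutoff with
Dudley's entropy bound.

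Houdr\'e and Xu \cite{HX} carried the scheme of \cite{GZ} over to
entries which are jointly infinitely divisible, and possibly dependent.
The proof of their main result, \cite[Theorem 1.2]{HX}, starts from
Houdr\'e's deviation inequality for Lipschitz functions \cite{H}. It
continues with a discretization, a union bound, a cutoff, and a tail
estimate for the spectral radius, whose mean has to be bounded
separately. We show below that all of these steps, including the use of
\cite{H}, can be left out. The whole supremum is dominated by the mean
distance from the vector of entries to an independent copy. The
difference of the two copies is symmetric, and its norm can be
estimated directly.

The ingredients have precedents. Bobkov and G\"otze \cite[(4.8)]{BG}
use an independent copy to bound the expected Wasserstein distance; we
use the same comparison before taking expectations. Exponential bounds
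for norms of sums of independent vectors, of the kind needed here, go
back to Pinelis and Sakhanenko \cite{PS}. We take the idea of using the
hyperbolic cosine of the norm from Pinelis \cite[Section 3]{P}, and
Lemma \ref{cosh} is a symmetric, infinitely divisible version of his
estimate. The coupling in Proposition \ref{lip} is the first step of
the argument of Hoffman and Wielandt \cite{HW}. For stable entries we
split the L\'evy measure as Houdr\'e and Marchal \cite{HM} do. No
result of these papers is assumed in the proofs.

We keep the framework of \cite{HX}, and quote its results with the
numbering of the arXiv version. Fix a non-random Hermitian $N\times N$
matrix ${\bf A}$ with $|A_{i,j}|\le a$, where $a>0$. A vector
$x=(\omega^R_{i,i},\omega^R_{i,j},\omega^I_{i,j})\in\R^{N^2}$ lists the
diagonal entries of a Hermitian matrix $(\omega_{i,j})$, together with
the real and imaginary parts of the entries above the diagonal. Put
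$$\M(x)=\Big(\frac{1}{\sqrt N}A_{i,j}\omega_{i,j}\Big)_{1\le i,j\le N},
\qquad L=\frac{\sqrt2a}{N}.$$
For a random vector $X$ in $\R^{N^2}$, let $\XA=\M(X)$, let
$\hat\mu^N_{\bf A}$ be the empirical measure of its eigenvalues, and let
$tr_Nf(\XA)=\int f\,d\hat\mu^N_{\bf A}$.

Write $Lip(1)$ for the class of $1$-Lipschitz functions $f:\R\to\R$.
Those with $\|f\|_\infty\le b$ form $Lip_b(1)$, and those supported in
a compact set $\mathcal K$, of diameter $|\mathcal K|>0$, form
$Lip_{\mathcal K}(1)$. When $X$ is integrable, set
$$Z=\sup_{f\in Lip(1)}\big|tr_Nf(\XA)-\E[tr_Nf(\XA)]\big|.$$
The same suprema over $Lip_b(1)$ and over $Lip_{\mathcal K}(1)$ need no
integrability, and are denoted by $Z_b$ and $Z_{\mathcal K}$.

Throughout, $\|\cdot\|$ is the Euclidean norm, $X'$ is an independent
copy of $X$, and $\E'$ is the expectation in $X'$ alone. Finally,
$X\sim ID(\beta,0,\nu)$ means that
\begin{equation}\label{LK}
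\E e^{i\langle\xi,X\rangle}=\exp\Big\{i\langle\xi,\beta\rangle+
\int\big(e^{i\langle\xi,u\rangle}-1-i\langle\xi,u\rangle
{\bf 1}_{\|u\|\le1}\big)\nu(du)\Big\},
\end{equation}
where $\nu\ne0$, $\nu(\{0\})=0$ and
$\int(1\wedge\|u\|^2)\nu(du)<\infty$.

Our first statement contains both parts of \cite[Theorem 1.2]{HX}, with
their constants and on their full ranges.

\begin{theo}\label{main}
Let $X\sim ID(\beta,0,\nu)$ in $\R^{N^2}$, and assume that
$T=\sup\{t\ge0:\E e^{t\|X\|}<\infty\}$ is positive. Let $h^{-1}$ denote
the inverse of
$$h(s)=\int\|u\|\big(e^{s\|u\|}-1\big)\nu(du),\qquad 0<s<T.$$
Then, for every real $x$ with $0<x\le h(T^-)$,
\begin{equation}\label{strong}
\Pp(Z\ge2Lx)\le2\exp\Big\{-2\int_0^xh^{-1}(s)ds\Big\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] For every compact $\mathcal K$, and every $\delta>0$ with
$\delta^2\le8\sqrt2a|\mathcal K|h(T^-)/N$,
$$\Pp(Z_{\mathcal K}\ge\delta)\le\frac{8|\mathcal K|}{\delta}
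\exp\Bigg\{-\int_0^{\frac{N\delta^2}{8\sqrt2a|\mathcal K|}}
h^{-1}(s)ds\Bigg\}.$$
\item[(ii)] For all $b,\delta>0$, and every $D\ge4b$ with
$\delta^2\le\sqrt2aDh(T^-)/N$,
$$\Pp(Z_b\ge\delta)\le\frac D\delta
\exp\Bigg\{-\int_0^{\frac{N\delta^2}{\sqrt2aD}}h^{-1}(s)ds\Bigg\}.$$
\end{itemize}
\end{theo}

\begin{remk}
\begin{itemize}
\item[(i)] In \cite{HX}, part (ii) is stated with
$$D=C(\delta,b)=C\Big(\frac{\sqrt2a}{\sqrt N}
\big(G_2(\gamma)+h(t_0)\big)+b\Big),$$
where $C$ is a universal constant, and where $G_2(\gamma)$ and $h(t_0)$
are nonnegative quantities coming from the spectral radius. That
statement therefore holds with $C=4$, and remains true when these two
quantities are deleted.

\item[(ii)] The reason why a bound on the norm suffices is that $h$
already carries the size of the whole vector. Indeed, $h(s)\ge V^2s$,
where $V^2=\int\|u\|^2\nu(du)=\E\|X-\E X\|^2$, and so
$\int_0^xh^{-1}(s)ds\le x^2/(2V^2)$. For iid components with a fixed
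law, $V^2$ is proportional to $N^2$, and the exponent in (\ref{strong})
at a fixed deviation stays bounded as $N\to\infty$. Thus neither
Theorem \ref{main} nor \cite[Theorem 1.2]{HX} gives the rates in $N$
which \cite{GZ}, \cite{BG} and \cite{MM} obtain under dimension-free
concentration hypotheses.
\end{itemize}
\end{remk}

We turn to heavy tails. The vector $X\sim ID(\beta,0,\nu)$ is
$\al$-stable, $0<\al<2$, when
\begin{equation}\label{stab}
\nu(B)=\int_{S^{N^2-1}}\sigma(d\xi)\int_0^\infty{\bf 1}_B(r\xi)
\frac{dr}{r^{1+\al}},
\end{equation}
for a finite measure $\sigma$ on the unit sphere. We denote the total
mass of $\sigma$ by $\bs$.

\begin{theo}\label{stable}
Let $X$ be $\al$-stable in $\R^{N^2}$, $0<\al<2$, with L\'evy measure
(\ref{stab}), and let $\delta>0$.
\begin{itemize}
\item[(i)] Let $b>0$ and $m_b=\E\min(2b,L\|X-X'\|)$. There is a
constant $K(\al)$, depending only on $\al$, such that
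\begin{equation}\label{stablemean}
\Pp(Z_b\ge\delta)\le K(\al)\frac{\bs L^\al}{\delta^\al},
\end{equation}
provided at least one of the following holds:
$${\rm(a)}\ \ \delta\ge4m_b,\qquad{\rm(b)}\ \ 1<\al<2,\qquad
{\rm(c)}\ \ \delta^{1+\al}\ge b\bs L^\al.$$

\item[(ii)] Let $F:\R^{N^2}\to\R$ be $\kappa$-Lipschitz, $\kappa>0$,
let $m$ be a median of $F(X)$, and let
$C(\al)=4^\al(2-\al+e\al)/(\al(2-\al))$. If
$\delta\ge\kappa(2\bs C(\al))^{1/\al}$, then
$$\Pp\big(F(X)-m\ge\delta\big)\le C(\al)\frac{\bs\kappa^\al}{\delta^\al}.$$
For any probability measure $\mu$ on $\R$, this applies with $\kappa=L$
to
$$F(X)=d_W(\hat\mu^N_{\bf A},\mu)=\sup_{f\in Lip_b(1)}
\Big|tr_Nf(\XA)-\int f\,d\mu\Big|.$$
\end{itemize}
\end{theo}

Part (ii) is the inequality of Houdr\'e and Marchal \cite{HM}, in the
form used in \cite{HX}, and its last assertion is
\cite[Theorem 1.11(ii)]{HX}. We deduce it from Lemma \ref{cosh}, so
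that the stable case is self-contained too.

\begin{remk}\label{compare}
\begin{itemize}
\item[(i)] The bound on $\Pp(Z_b\ge\delta)$ in
\cite[Theorem 1.11(i)]{HX} is the minimum of $1$ and
\begin{equation}\label{printed}
\bigg(C_1(\al)\Big(\frac{\sqrt2a}{\sqrt N}\Big)^{1+\al}
\Big(\frac{J_1(\al)+1}{\delta}+b\Big)^{1+\al}+C_2(\al)\bigg)
\frac{a^\al\bs}{N^\al\delta^\al},
\end{equation}
where $C_1(\al)$ and $C_2(\al)$ depend only on $\al$, and where
$J_1(\al)\ge0$ depends only on the law of $X$. Inequality
(\ref{stablemean}) is this bound with $C_1(\al)=0$.

\item[(ii)] No range of $\delta$ accompanies (\ref{printed}) in
\cite{HX}, but the proof there is for $\delta$ above a threshold. With
the cutoff chosen in that proof, it requires both
$$\delta^{1+\al}\ge12C(\al)b\bs\qquad\text{and}\qquad
\delta^{1+\al}>(24L)^{1+\al}b\bs/\al.$$
For $\al\le1$, the first inequality implies (c) when $L\le1$, and the
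second implies (c) when $L\ge1$. Hence Theorem \ref{stable} covers the
whole range treated by that proof, and every $\delta>0$ when $\al>1$.

\item[(iii)] For $\al\le1$, the bound (\ref{printed}) cannot hold for
all $\delta>0$, and condition (a) cannot be relaxed to
$\delta\ge m_b/3$. An example is given at the end of Section 2.
\end{itemize}
\end{remk}

The small deviation estimate \cite[Theorem 1.12]{HX} and the results of
\cite{HX} on Wishart matrices are not discussed here.

\section{Proofs:}

The first step is a deterministic Lipschitz estimate, which removes the
supremum over test functions.

\begin{prop}\label{lip}
For all $f\in Lip(1)$ and $x,y\in\R^{N^2}$,
\begin{equation}\label{lipeq}
\big|tr_Nf(\M(x))-tr_Nf(\M(y))\big|\le L\|x-y\|.
\end{equation}
Consequently $Z$ (when $X$ is integrable), $Z_b$ and
$d_W(\hat\mu^N_{\bf A},\mu)$ are $L$-Lipschitz functions of $X$, and
\begin{equation}\label{copy}
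Z\le L\,\E'\|X-X'\|,\qquad Z_b\le\E'\min\big(2b,L\|X-X'\|\big).
\end{equation}
\end{prop}

\noindent{\bf Proof:}
Let $(u_i)$ and $(v_j)$ be orthonormal eigenbases of $\M(x)$ and
$\M(y)$, with eigenvalues $(\lambda_i)$ and $(\lambda'_j)$. Every row
and every column of the array $p_{i,j}=|\langle u_i,v_j\rangle|^2/N$
sums to $1/N$, and
$\langle\M(x-y)u_i,v_j\rangle=(\lambda_i-\lambda_j')\langle u_i,v_j\rangle$.
So, by the Cauchy--Schwarz inequality, the left side of (\ref{lipeq}) is
$$\Big|\sum_{i,j}p_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)\Big|
\le\Big(\sum_{i,j}p_{i,j}(\lambda_i-\lambda_j')^2\Big)^{1/2}
=\frac{\|\M(x-y)\|_{HS}}{\sqrt N}.$$
The Hilbert--Schmidt norm is at most $a\sqrt{2/N}\,\|x-y\|$, which
proves (\ref{lipeq}). A finite-valued supremum of $L$-Lipschitz
functions is $L$-Lipschitz. Finally, (\ref{copy}) follows from
$$tr_Nf(\XA)-\E[tr_Nf(\XA)]=\E'\big[tr_Nf(\M(X))-tr_Nf(\M(X'))\big],$$
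since the bound (\ref{lipeq}) does not depend on $f$.\hfill$\Box$

\vspace{.15in}
The second step estimates the norm of $X-X'$.

\begin{lem}\label{cosh}
If $X\sim ID(\beta,0,\nu)$ and $t\ge0$, then, with values in
$[1,\infty]$,
$$\E\cosh\big(t\|X-X'\|\big)\le
\exp\Big\{2\int\big(\cosh(t\|u\|)-1\big)\nu(du)\Big\}.$$
\end{lem}

\noindent{\bf Proof:}
Write $\phi(x)=\cosh(t\|x\|)=\psi(\|x\|^2)$, where
$\psi(s)=\sum_{k\ge0}t^{2k}s^k/(2k)!$. Since $\psi$ is convex on
$[0,\infty)$, the sum $\psi(s+r)+\psi(s-r)$ is a nondecreasing function
of $|r|\in[0,s]$. Take $s=\|x\|^2+\|u\|^2$, and compare
$r=2\langle x,u\rangle$ with $r=2\|x\|\|u\|$. This gives
\begin{align*}
\phi(x+u)+\phi(x-u)&\le\cosh\big(t\|x\|+t\|u\|\big)
+\cosh\big(t\|x\|-t\|u\|\big)\\
&=2\phi(x)\phi(u).
\end{align*}
By induction, $\E\phi(U_1+\dots+U_n)\le(\E\phi(U_1))^n$ whenever the
$U_i$ are iid and symmetric.

By (\ref{LK}), the characteristic function of $X-X'$ is
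$\exp\{2\int(\cos\langle\xi,u\rangle-1)\nu(du)\}$. Suppose first that
$\nu$ has finite mass $w$. Then $X-X'$ is distributed as
$U_1+\dots+U_\Pi$, where each $U_i$ is a vector of law $\nu/w$
multiplied by a fair sign, $\Pi$ is Poisson with mean $2w$, and all
these variables are independent. Therefore
$$\E\phi(X-X')\le\E\big[(\E\phi(U_1))^\Pi\big]
=\exp\big\{2w(\E\phi(U_1)-1)\big\},$$
which is the claim. In general, apply this to the restriction of $\nu$
to $\{\|u\|>\varepsilon\}$, and let $\varepsilon\to0$. The
characteristic functions converge, so the symmetrized vectors converge
in law to $X-X'$. Since $\phi$ is continuous and nonnegative, Fatou's
lemma finishes the proof.\hfill$\Box$

\vspace{.15in}
\noindent{\bf Proof of Theorem \ref{main}:}

The function $h$ is finite on $(0,T)$, because $\E e^{t\|X\|}<\infty$
is equivalent to $\int_{\|u\|>1}e^{t\|u\|}\nu(du)<\infty$
\cite[Theorem 25.3]{S}. It is continuous and strictly increasing, with
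$h(0^+)=0$. Let $0<t<T$. Use in turn (\ref{copy}) with Jensen's
inequality, and Lemma \ref{cosh} with the bound
$\cosh y-1\le e^y-1-y$, $y\ge0$, to get
$$\E\cosh(tZ/L)\le\E\cosh\big(t\|X-X'\|\big)
\le\exp\Big\{2\int_0^th(s)ds\Big\}.$$
Since $\cosh(2tx)\ge e^{2tx}/2$, Markov's inequality gives
$$\Pp(Z\ge2Lx)\le2\exp\Big\{-2\Big(tx-\int_0^th(s)ds\Big)\Big\}.$$
For $x<h(T^-)$, choose $t=h^{-1}(x)$, so that
$tx-\int_0^th(s)ds=\int_0^xh^{-1}(s)ds$. This is (\ref{strong}). A
finite endpoint $x=h(T^-)$ follows by a limit from below.

For part (ii), note that $Z_b\le2b\le D/2$, so we may assume that
$\delta\le D/2$. Put $x=\delta^2/(LD)$. Then $x\le h(T^-)$,
$2Lx\le\delta$ and $2\le D/\delta$. Hence, by (\ref{strong}),
$$\Pp(Z_b\ge\delta)\le\Pp(Z\ge2Lx)\le\frac D\delta
\exp\Big\{-\int_0^xh^{-1}(s)ds\Big\}.$$

For part (i), every $f\in Lip_{\mathcal K}(1)$ vanishes at
$\min\mathcal K$, and so $\|f\|_\infty\le|\mathcal K|$. Apply part (ii)
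with $b=|\mathcal K|$ and $D=8|\mathcal K|$.\hfill$\Box$

\vspace{.15in}
\noindent{\bf Proof of Theorem \ref{stable}:}

For $R>0$, put
$$p=\nu(\|u\|>R)=\frac{\bs}{\al R^\al},\qquad
v=\frac1{R^2}\int_{\|u\|\le R}\|u\|^2\nu(du)=\frac{\bs}{(2-\al)R^\al}.$$
By (\ref{LK}), we can realize $X$ as the sum of an infinitely divisible
vector $X_R$, whose L\'evy measure is the restriction of $\nu$ to
$\{\|u\|\le R\}$, and of an independent compound Poisson vector with
$p$ jumps on average. Thus $\Pp(X\ne X_R)\le p$. Split $X'$ in the same
way. Since $\E\|X_R-X_R'\|^2=2R^2v$, Chebyshev's inequality gives
\begin{equation}\label{tail}
\Pp\big(\|X-X'\|\ge R\big)\le2p+2v=\frac{c\,\bs}{R^\al},
\qquad c=\frac4{\al(2-\al)}.
\end{equation}

For part (i), let $\theta=\bs L^\al/\delta^\al$, and write $Z_b=G(X)$,
where $G$ is $L$-Lipschitz. By (\ref{copy}), $\E G(X')\le m_b$. Under
(a) we thus have $\Pp(G(X')\le\delta/2)\ge1/2$. By independence and
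(\ref{tail}),
$$\Pp(Z_b\ge\delta)\le2\,\Pp\big(L\|X-X'\|\ge\delta/2\big)
\le2^{1+\al}c\,\theta.$$

Now assume (b) or (c), and let $\theta\le1$. Put $B=\infty$ under (b),
and $B=2/\theta$ under (c). In both cases $2b/\delta\le B$, so
(\ref{tail}) yields
$$\frac{m_b}\delta=\int_0^{2b/\delta}\Pp\big(L\|X-X'\|>r\delta\big)dr
\le\frac18+c\,\theta\int_{1/8}^Br^{-\al}dr.$$
In both cases the last term depends only on $\al$ and $\theta$, and
tends to $0$ with $\theta$. Hence there is $\theta_0(\al)\in(0,1]$ such
that (a) holds whenever $\theta\le\theta_0(\al)$. For larger $\theta$,
any probability is at most $\theta/\theta_0(\al)$. This proves
(\ref{stablemean}), with $K(\al)=\max\{2^{1+\al}c,1/\theta_0(\al)\}$.

For part (ii), take $R=\delta/(4\kappa)$, so that
$$p+ev=C(\al)\frac{\bs\kappa^\al}{\delta^\al}\le\frac12.$$
Define $t>0$ by $e^{tR}=1/v$. As $(\cosh y-1)/y^2$ increases on
$(0,\infty)$,
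$$2\int_{\|u\|\le R}\big(\cosh(t\|u\|)-1\big)\nu(du)
\le2v\big(\cosh(tR)-1\big)\le ve^{tR}=1.$$
Lemma \ref{cosh}, applied to $X_R$, then gives
$\Pp(\|X_R-X_R'\|\ge4R)\le e/\cosh(4tR)\le2ev^4$. On the other hand,
$\Pp(F(X_R')\le m)\ge1/2-p\ge ev$. By independence,
$$ev\,\Pp\big(F(X_R)\ge m+\delta\big)
\le\Pp\big(\|X_R-X_R'\|\ge4R\big)\le2ev^4.$$
Therefore $\Pp(F(X)\ge m+\delta)\le p+2v^3\le p+ev$, as required. The
assertion on $d_W$ follows from Proposition \ref{lip}.\hfill$\Box$

\vspace{.15in}
\noindent{\bf Proof of Remark \ref{compare} (iii):}

Take $N=1$, $b=1$ and ${\bf A}=(a)$, and fix a symmetric $\al$-stable
variable $X$, with $\al\le1$. Then $\XA=aX$. Put
$\delta_a=\frac12\E\min(2,a|X-X'|)$, and note that
$\delta_a\ge m_1/(2\sqrt2)\ge m_1/3$. At the value $X=x$, the test
function $f(y)=\min(2,|y-ax|)-1$ shows that
$$Z_1\ge\E'\min\big(2,a|X'-x|\big)\ge\delta_a,$$
where the last step is the triangle inequality for the metric
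$\min(2,a|y-z|)$. Hence $\Pp(Z_1\ge\delta_a)=1$ for every $a>0$. Since
$\E|X-X'|=\infty$, monotone convergence gives
$$\frac{\delta_a}a=\frac12\,\E\min\big(2/a,|X-X'|\big)\longrightarrow
\infty,\qquad a\to0.$$
Thus, at $\delta=\delta_a$, both (\ref{printed}) and the right side of
(\ref{stablemean}) tend to $0$ as $a\to0$, whatever the constants
depending on $\al$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BG} S. G. Bobkov, F. G\"otze, Concentration of empirical
distribution functions with applications to non-i.i.d.\ models.
{\it Bernoulli} 16 (2010), 1385--1414.

\bibitem{GZ} A. Guionnet, O. Zeitouni, Concentration of the spectral
measure for large matrices. {\it Electron. Comm. Probab.} 5 (2000),
119--136.

\bibitem{HW} A. J. Hoffman, H. W. Wielandt, The variation of the
spectrum of a normal matrix. {\it Duke Math. J.} 20 (1953), 37--39.

\bibitem{H} C. Houdr\'e, Remarks on deviation inequalities for
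functions of infinitely divisible random vectors. {\it Ann. Probab.} 30
(2002), 1223--1237.

\bibitem{HM} C. Houdr\'e, P. Marchal, On the concentration of measure
phenomenon for stable and related random vectors. {\it Ann. Probab.} 32
(2004), 1496--1508.

\bibitem{HX} C. Houdr\'e, H. Xu, Concentration of the spectral measure
for large random matrices with stable entries. {\it Electron. J.
Probab.} 13 (2008), 107--134. Statements and proofs are quoted from
arXiv:0706.1753.

\bibitem{MM} E. S. Meckes, M. W. Meckes, Concentration and convergence
rates for spectral measures of random matrices. {\it Probab. Theory
Related Fields} 156 (2013), 145--164.

\bibitem{P} I. Pinelis, Optimum bounds for the distributions of
martingales in Banach spaces. {\it Ann. Probab.} 22 (1994), 1679--1706.

\bibitem{PS} I. F. Pinelis, A. I. Sakhanenko, Remarks on inequalities
for large deviation probabilities. {\it Theory Probab. Appl.} 30
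(1986), 143--148.

\bibitem{S} K.-I. Sato, {\it L\'evy Processes and Infinitely Divisible
Distributions}. Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
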